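# Contiguity for the block maxima method under serial dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of empirical Bayes inference for the block maxima method rests on the contiguity of $k$ maxima, over blocks of size $m$, to an independent sample. We determine when this property survives serial dependence. We consider stationary series that are finitary factors of an independent sequence with exponential tails, have regular bivariate tail densities, and whose large values are local maxima with probability bounded below. The squared ARCH(1) process is an example. If extremes cluster, the maxima are contiguous to $k$ independent copies of one maximum if and only if $k\log m=O(m^2)$. For larger $k$ they are asymptotically singular to every independent and identically distributed sample. The posterior, however, depends only on their order statistics. These are within total variation distance $O(\sqrt{\log(km)}/m)$ of the order statistics of independent copies whenever $\log k\le c\sqrt m$. For smooth max-stable storm processes of finite range, the order statistics cease to look independent exactly when $\log k$ reaches order $m^2$.

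## 1 Introduction

The Block Maxima (BM) method cuts a record into $k$ blocks of size $m$ and fits a Generalised Extreme Value (GEV) distribution to the $k$ maxima, as though they were independent. For independent and identically distributed (iid) observations, Padoan and Rizzelli (2022) justify an Empirical Bayes (EB) version of the method. Their key step, Theorem 3.1, shows that the maxima are contiguous to an exact GEV sample, so that events negligible under the model are negligible for the data. They apply the method to six-hourly wind speeds, treated as iid for simplicity. We ask what becomes of contiguity when the observations are dependent.

The first motivation is that the theory for time series proceeds one statistic at a time. Leadbetter (1983) gave the limit law of a single maximum. Bücher and Segers (2018) treat Fréchet maximum likelihood, and Bücher and Zanger (2023) treat probability weighted moments. Closest to our question, Carl, Padoan and Rizzelli (2025) establish GEV likelihood and posterior asymptotics under mixing conditions. Each time the limit has the same form as under independence. These results do not say whether the sample itself is close to an independent one.

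The second motivation is that the usual route to such a statement stops early. Deleting a gap between blocks makes the maxima nearly independent, but it leaves them unchanged only if no deleted observation is a maximum. This confines the argument to $k=o(m)$. The bias condition of Padoan and Rizzelli allows $k$ of order $m^2$ for Pareto data, and $m^4$ for half-Cauchy data.

Our first main contribution is the exact range of contiguity. Under the regularity assumptions of Condition 3.1, and when extremes cluster, it is $k=O(m^2/\log m)$. Contiguity therefore fails at $k\asymp m^2$, even when every block maximum is exactly GEV distributed.

Our second main contribution shows that this failure does not harm the posterior. Under Condition 3.1, the *sorted* maxima are close in total variation to a sorted iid sample for $\log k\le c\sqrt m$, and for $\log k\le cm$ if the dependence has finite range. In that range every permutation invariant procedure behaves as under independence. For smooth finite-range storm processes we find the exact boundary, $\log k\asymp m^2$.

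Our dependence assumptions are stronger than the mixing conditions of the works above, and we show that some smoothness is necessary. We do not study how well a GEV law approximates a single maximum. Our results reduce the time series problem to that univariate one.

The proofs borrow a second moment computation from the broken sample problem (Bai and Hsing, 2005; Jiao, Wu and Xu, 2025; see Han and Niles-Weed, 2024, for a related approximation). The main work is to bring block maxima into a form to which it applies, and to prove matching lower bounds.

Section 2 fixes the setting, Section 3 states the results, and Section 4 verifies the conditions in examples. The remaining proofs are in the Supplementary Material.

## 2 Background

### 2.1 Setting and notation

Let $(X_t)_{t\in\mathbb Z}$ be stationary with continuous marginal distribution $F_0$, and let
$$M_{m,i}=\max(X_{(i-1)m+1},\dots,X_{im}),\qquad i=1,\dots,k.$$
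In asymptotic statements $m\to\infty$ and $k=k_m\ge2$. We use three laws on $\mathbb R^k$:

- $\mathcal F^k$ is the joint law of the maxima;
- $\mathcal I^k$ is the law of $k$ independent copies of $M_{m,1}$;
- $\mathcal G^k$ is the law of an iid GEV sample, whose parameters may depend on $m$.

The subscript $\uparrow$ denotes the law of the order statistics. With $d(P,Q)=\sup_E|P(E)-Q(E)|$, set
$$\Delta=d(\mathcal F^k,\mathcal I^k),\qquad \Delta_\uparrow=d(\mathcal F^k_\uparrow,\mathcal I^k_\uparrow).$$

We write $P_m\triangleleft Q_m$ if $Q_m(E_m)\to0$ implies $P_m(E_m)\to0$. The squared Hellinger distance is $\mathscr H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Positive constants $c,C$ depend only on the law of the series and may change from line to line.

The variables $Y_t=1-F_0(X_t)$ are uniform, and their block minima are $N_i=1-F_0(M_{m,i})$. Passing from the $M_{m,i}$ to the $N_i$ changes neither $\Delta$ nor $\Delta_\uparrow$.

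### 2.2 Inference

With $g_{\boldsymbol\theta}$ the GEV density, the EB posterior is
$$\Psi_k(d\boldsymbol\theta)\propto\pi_k(\boldsymbol\theta)\prod_{i=1}^kg_{\boldsymbol\theta}(M_{m,i})\,d\boldsymbol\theta .$$
The prior $\pi_k$ is centred and scaled by preliminary estimators. We assume that these are symmetric functions of the maxima, as the maximum likelihood and probability weighted moment estimators are. Then $\Psi_k$ is a function of the order statistics. So are the posterior of any return level and the posterior predictive distribution.

## 3 Theory for Dependent Block Maxima

### 3.1 Maxima in time order: contiguity

**Condition 3.1.** There are constants $K\ge1$ and $u_*,\vartheta\in(0,1)$ such that:

(a) $X_t=\varphi((Z_{t+s})_{s\in\mathbb Z})$ for an iid sequence $(Z_t)$. For each $r\ge1$ there is an event $\Omega_r$, determined by $Z_{-r},\dots,Z_r$, on which $X_0$ equals a function of these variables, and $\mathbb P(\Omega_r^c)\le Ke^{-r/K}$.

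(b) For each $j\ge1$, $(Y_0,Y_j)$ has a density $c_j$ on $(0,u_*)^2$. The functions $e_j=(c_j-K)_+$ satisfy
$$\int_0^{u_*}e_j(u,v)^2\,du\le\frac{\kappa_j^2}{v}\quad\text{for }v<u_*,\qquad\text{where }\sum_{j\ge1} j\kappa_j<\infty .$$

(c) For almost every $u<u_*$,
$$\mathbb P\big(Y_s>u\text{ for all }0<|s|\le\vartheta/u\ \big|\ Y_0=u\big)\ge\vartheta .$$

Part (a) says that the series is a finitary factor of an iid sequence with exponential tails. We say that it has *finite range* if (a) holds with $\mathbb P(\Omega_r)=1$ for some $r$.

Part (b) concerns bivariate laws only. For finite range it holds if $c_j(u,v)\le C/v$ for all $j$, that is, if the conditional density of a large future value is at most a multiple of the marginal hazard rate. Part (c) is a pointwise version of a positive extremal index.

**Condition 3.2.** Extremes cluster: there are $j\ge1$ and $\chi>0$ such that $\mathbb P(Y_0\le u,Y_j\le u)\ge\chi u$ for all small $u$.

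**Theorem 3.3.** *Assume Conditions 3.1 and 3.2. Then:*

*(a) $\mathcal F^k\triangleleft\mathcal I^k$ if and only if $k\log m=O(m^2)$;*

*(b) $\Delta\to0$ if and only if $k\log m=o(m^2)$;*

*(c) if $k\log m/m^2\to\infty$, then $\inf_H d(\mathcal F^k,H^{\otimes k})\to1$, the infimum being over all distributions $H$ on $\mathbb R$.*

*The "if" parts of (a) and (b) need only Condition 3.1. The remaining statements need only Conditions 3.1(a) and 3.2.*

The logarithm arises as follows. Two adjacent maxima both exceed a level of exceedance probability $p$ with probability about $p^2+Cp/m$, the second term coming from clusters that straddle the boundary. Each dyadic range of $p$ therefore contributes order $m^{-2}$ to the squared Hellinger distance, and order $\log m$ ranges contribute. The effect is related to the infinite Fisher information at independence in bivariate extreme value models (Tawn, 1988).

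### 3.2 Order statistics: total variation bounds

**Theorem 3.4.** *Assume Condition 3.1. There are $c,C>0$ such that*
$$\Delta_\uparrow\le C\,\frac{\sqrt{\log(km)}}{m}\tag{3.1}$$
*for all $k,m\ge2$ with $\log k\le c\sqrt m$. If the series has finite range, (3.1) holds for $\log k\le cm$.*

Condition 3.1(b) cannot be dropped. Let $X_t=\max(Z_t,Z_{t-1}/2)$ with unit Fréchet $Z_t$, a series that satisfies parts (a) and (c). With probability $1/(4m+1)$, $Z_{im}/2$ exceeds all other innovations entering blocks $i$ and $i+1$, and then $M_{m,i}=2M_{m,i+1}$. These events are independent for $i=1,4,7,\dots$. An iid continuous sample contains no two values with ratio exactly 2. Hence $\Delta_\uparrow\to1$ as soon as $k/m\to\infty$.

To locate the limit of (3.1), we use the max-stable storm model (see Schlather, 2002). Fix $\ell\ge1$ and a positive random vector $W=(W_0,\dots,W_\ell)$ with $\sum_j\mathbb EW_j=1$. Let $(s,x,W)$ run over a Poisson process whose intensity is the product of counting measure on $\mathbb Z$, Lebesgue measure on $(0,\infty)$ and the law of $W$. For any continuous $F_0$, put
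$$E_t=\min_{(s,x,W):\ 0\le t-s\le\ell}\ \frac{x}{W_{t-s}},\qquad X_t=F_0^{\leftarrow}(e^{-E_t}).$$

We call this a *smooth storm process* if each $\log W_j$ has a uniformly bounded conditional density given the other coordinates. Nondegenerate lognormal vectors qualify. The process has margin $F_0$ and finite range, and it satisfies Condition 3.2 because $\mathbb E\min(W_0,W_1)>0$. For $m\ge\ell$ its block maxima have law $F_0^{\theta_m}$, where $\theta_m=m\,\mathbb E\max_jW_j+\text{constant}$.

**Theorem 3.5.** *(a) For a smooth storm process, (3.1) holds for all $k,m\ge2$, and the conclusions of Theorem 3.3 hold.*

*(b) For every finite-range series satisfying Condition 3.2, and all large $m$ and all $k\ge2$,*
$$\Delta_\uparrow\ge1-Cm^2/\log k .$$

For smooth storms, then, $\Delta_\uparrow\to0$ if $\log k=o(m^2)$, and $\Delta_\uparrow\to1$ if $\log k/m^2\to\infty$. Sorting moves the boundary from $k\asymp m^2/\log m$ to $\log k\asymp m^2$. For general series we do not determine the exact boundary for the order statistics.

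### 3.3 Posterior distribution

**Corollary 3.6.** *Assume Condition 3.1 and $\log k=o(\sqrt m)$. Then:*

*(a) $\mathcal F^k_\uparrow\triangleleft\mathcal G^k_\uparrow$ if and only if $\mathcal I^k\triangleleft\mathcal G^k$;*

*(b) under Condition 3.2, $\mathcal F^k\triangleleft\mathcal G^k$ if and only if $\mathcal I^k\triangleleft\mathcal G^k$ and $k\log m=O(m^2)$;*

*(c) the probabilities under $\mathcal F^k$ and $\mathcal I^k$ of any event determined by $\Psi_k$ differ by $O(\sqrt{\log(km)}/m)$, uniformly over events and over priors as in Section 2.2.*

Part (b) is the necessary and sufficient time series counterpart of the contiguity theorem of Padoan and Rizzelli. For a smooth storm process with GEV margin we can take $\mathcal G^k=\mathcal I^k$. The GEV model is then marginally exact, and contiguity still fails at $k=m^2$.

Parts (a) and (c) provide what inference needs. Posterior contraction, asymptotic normality and the coverage of a credible set hold for the series exactly when they hold for independent copies of its block maximum. This requires no regularity of the likelihood and no restriction on the tail index.

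## 4 Examples

Both examples are Markov chains with a geometric drift towards a compact set, from which the one-step transition density is bounded below on a subinterval. The split chain therefore regenerates at the points of a non-lattice renewal process whose gaps have exponential tails (Nummelin, 1978; Meyn and Tweedie, 2009, Ch. 5 and 15).

Angel and Spinka (2019, Theorem 2) prove that any such stationary renewal process is a finitary factor of an iid sequence, with a coding window that has exponential tails. Sampling the excursions independently given their lengths, as in the proof of their Theorem 1, gives Condition 3.1(a).

### 4.1 Squared ARCH(1)

Let $X_t=\sigma_t\xi_t$ and $\sigma_t=\omega+\beta X_{t-1}$, with iid $\chi^2_1$ variables $\xi_t$, constants $\omega,\beta>0$, and $\mathbb E\log(\beta\xi_1)<0$. Then $\bar F_0(x)\sim Cx^{-\tau}$, where $\tau>0$ solves $\mathbb E(\beta\xi_1)^\tau=1$ (Kesten, 1973; Goldie, 1991). The function $1+x^a$ with $0<a<\min(1,\tau)$ is a drift function. Condition 3.2 holds because $\mathbb P(\beta\xi_1>1)>0$.

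Given the past, $X_t$ has density $g(x/\sigma_t)/x$, where $g(y)=\sqrt{y/2\pi}\,e^{-y/2}\le C\,\mathbb P(\xi_1>y/2)$. This inequality, and the event $\{x\le\sigma_t\le2x\}$ for the lower bound, show that the marginal density satisfies $xf_0(x)\asymp\bar F_0(x)$ for large $x$.

Write $X_j=X_j^0+X_0\Pi_j$, where $\Pi_j=\prod_{s=1}^j\beta\xi_s$. The chain $X_j^0$ starts at zero and is stochastically smaller than $F_0$.

*Part (b).* For $u=\bar F_0(x_0)$ and small $v=\bar F_0(x)$,
$$c_j(u,v)\le \frac Cv\,\mathbb P(X_j>x/2\mid X_0=x_0)\le K+\frac Cv\,\mathbb P(x_0\Pi_j>x/4).$$
With an independent copy $\Pi_j'$ of $\Pi_j$, it follows that
$$\int e_j^2\,du\le \frac{C}{v^2}\,\mathbb P\big(X_0\min(\Pi_j,\Pi_j')>x/4\big)\le\frac Cv\,\big\{\mathbb E(\beta\xi_1)^{\tau/2}\big\}^{2j}.$$
The last factor decays geometrically in $j$.

*Part (c).* Let $x$ be large and $n=\lfloor\vartheta/\bar F_0(x)\rfloor$. The probability $p=\mathbb P(\sup_{j\ge1}\Pi_j\le1/4)$ is positive. Fix $b>1$. If $y\in\{x,x/b\}$, $x_0\le2y$, and $\vartheta$ is small given $b$, then
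$$\mathbb P\big(\max\nolimits_{1\le s\le n}X_s<y\mid X_0=x_0\big)\ge p-n\bar F_0(y/2)\ge p/2 .$$
Taking $y=x$ controls the future.

For the past, take $y=x/b$. By stationarity,
$$\mathbb P\big(X_0>y\ge\max\nolimits_{-n<s<0}X_s\big)=\mathbb P\big(X_0>y\ge\max\nolimits_{0<s<n}X_s\big)\ge c\bar F_0(y),$$
with $c$ independent of $b$. Choose $b$ so that the right-hand side exceeds $2\bar F_0(x)$. Then the event $\{X_{-1}>x/b,\ \max_{-n\le s<0}X_s<x\}$ has probability at least $\bar F_0(x)$.

On this event $g(x/\sigma_0)$ is bounded below. By Bayes' formula, its probability given $X_0=x$ is bounded below by a constant independent of $\vartheta$. The Markov property gives (c) after decreasing $\vartheta$. Thus Theorems 3.3 and 3.4 apply to every stationary squared ARCH(1) process of this form.

### 4.2 Gaussian AR(1)

Take standard normal margins and correlations $\beta^j$, with $0<|\beta|<1$. For $v=\bar\Phi(x)<1/2$, Mehler's formula gives
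$$\int(c_j-1)^2du\le C\beta^{2j}e^{x^2/2}\le C\beta^{2j}/v,$$
which is (b).

For (c), with $u=\bar\Phi(x)$, we have
$$\mathbb P(X_s\ge x\mid X_0=x)=\bar\Phi\Big(x\sqrt{(1-\beta^{|s|})/(1+\beta^{|s|})}\Big).$$
This is at most $Cu$ once $|\beta|^{|s|}\le x^{-2}$, and the other $O(\log x)$ lags contribute $o(1)$ in total. A union bound gives (c). Extremes do not cluster here, so only the upper bounds apply.

## Supplementary Material

### S.1 Chains of independent pairs

Let $(\mathbf U_i,\mathbf V_{i+1})$, $i\in\mathbb Z$, be iid pairs with law $P$ and margins $\mu,\nu$. Apply one Markov kernel, independently, to each $(\mathbf V_i,\mathbf U_i)$, $1\le i\le k$. We call the output a *chain of pairs*. It has *parameters* $(\epsilon,\eta)$ if
$$P-\mu\otimes\nu=h\cdot(\mu\otimes\nu)+\Upsilon,\qquad\|h\|_{L^2(\mu\otimes\nu)}\le\epsilon,\qquad\|\Upsilon\|\le\eta,$$
where $\|\Upsilon\|$ is the total mass of $|\Upsilon|$. The next lemma adapts the computation of Bai and Hsing (2005).

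**Lemma S.1.** *Let $\mathcal P$ be the law of such a chain and $\mathcal Q$ the product of its margins. If $k\eta\le1$, every event $E$ satisfies*
$$|\mathcal P(E)-\mathcal Q(E)|\le\{\mathcal Q(E)(e^{k\epsilon^2}-1)\}^{1/2}+Ck\eta .$$
*If also $\epsilon\le1/2$ and $E$ is permutation invariant, the left-hand side is at most $2\epsilon+Ck\eta$.*

*Proof.* Centre both terms of the decomposition in each variable. This fixes $P-\mu\otimes\nu$, does not increase $\|h\|$, and multiplies $\|\Upsilon\|$ by at most 4. So we may assume that $h$ integrates to zero in each variable.

Let $Q=(\nu\otimes\mu)^{\otimes k}$, which the kernel maps to $\mathcal Q$. The law of $(\mathbf V_i,\mathbf U_i)_{i\le k}$ is within $(1+4\eta)^k-1\le Ck\eta$ of the signed measure with $Q$-density
$$\Lambda=\prod_{i=1}^{k-1}\{1+h(u_i,v_{i+1})\}.$$
Since $\|\Lambda-1\|^2\le(1+\epsilon^2)^k-1$, the Cauchy–Schwarz inequality gives the first claim.

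For invariant $E$, replace $\Lambda$ by its average $\bar\Lambda$ over permutations of the sites $(v_i,u_i)$. With $\sigma$ a uniform permutation,
$$\|\bar\Lambda\|^2=\sum_{S,S'\subset\{1,\dots,k-1\}}\mathbb E_\sigma\int\prod_{i\in S}h(u_i,v_{i+1})\prod_{i\in S'}h(u_{\sigma(i)},v_{\sigma(i+1)})\,dQ .$$
An integral vanishes if some variable occurs only once. A nonzero term therefore needs $\sigma(S')=S$ and $\sigma(S'+1)=S+1$. It is then at most $\epsilon^{2r}$, where $r=|S|$.

For $r\ge1$, these constraints force $S$ and $S'$ to have the same number $j$ of runs of consecutive integers. They then hold with probability $j!^2(r-j)!(k-r-j)!/k!$. The number of $r$-sets with $j$ runs is $n_j=\binom{r-1}{j-1}\binom{k-r}{j}$. The total weight of $\epsilon^{2r}$ is thus
$$\sum_jn_j^2\,\frac{j!^2(r-j)!(k-r-j)!}{k!}=\binom kr^{-1}\sum_j\frac jr\,n_j\le\binom kr^{-1}\binom{k-1}{r}\le1 .$$
Hence $\|\bar\Lambda-1\|^2\le\epsilon^2/(1-\epsilon^2)$, which gives the second claim. ∎

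### S.2 Reduction of block minima to a chain of pairs

**Proposition S.2.** *Assume Condition 3.1. Let $m$ be large and $k$ as in Theorem 3.4. There is a chain of pairs with*
$$\epsilon\le C\sqrt{\log(km)}/m,\qquad k\eta\le C/m,$$
*whose law, and whose product of margins, are each within $C/m$ in total variation of those of $(N_1,\dots,N_k)$.*

*Proof.* **Step 1: truncation.** Choose $r=O(\log(km))$ with $\mathbb P(\Omega_r^c)\le(km)^{-2}$. In the finite-range case take $r$ fixed. Put
$$\ell=2r,\qquad u_0=\min(u_*,\vartheta/2000)/\ell .$$
We have $\ell^2=O(m)$. If the constant in Theorem 3.4 is small enough, every error of the form $ke^{-cm/\ell}$ below is $O(1/m)$.

Set $\tilde Y_t=Y_t$ if $Y_t<u_0$ and the shift of $\Omega_r$ to time $t$ occurs. Otherwise set $\tilde Y_t=\infty$. After relabelling the innovations, $\tilde Y_t$ is a function of $Z_{t-\ell},\dots,Z_t$. On $(0,u_0)$ its density is at most 1. Its bivariate densities are at most $K+e_j$ at lags $j\le\ell$, and at most 1 at larger lags.

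Let $D$ be the set of $u\in((km)^{-2},u_0)$ with $\mathbb P(\Omega_r^c\mid Y_0=u)\le\vartheta/2$. By Markov's inequality, $\delta=|(0,u_0)\setminus D|\le C(km)^{-2}$. Since $\tilde Y\ge Y$, Condition 3.1(c) gives
$$\mathbb P(\tilde Y_0\in du,\ \tilde Y_s>u\text{ for }0<|s|\le\ell)\ge\tfrac\vartheta2\,du\qquad\text{on }D.\tag{S.1}$$

**Step 2: cuts.** We use a form of Nummelin's splitting. Divide each block into $2q$ *slots* of length $7\ell$, where $q=\lfloor m/(14\ell)\rfloor$. Attach the leftover times to the last slot.

In a slot starting at $w+1$, the *window* is $(Z_{w+1},\dots,Z_{w+3\ell})$, split into vectors $z^-,z^0,z^+$ of length $\ell$. Innovations outside all windows are *free*. The *core* consists of the $\tilde Y_t$ with $w+\ell<t\le w+3\ell$.

The first half of the core is a function of $(z^-,z^0)$, and the second half of $(z^0,z^+)$. Earlier observations involve the window only through $z^-$, and later ones only through $z^+$.

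Let $p^-(z^-)$ and $p^+(z^+)$ be the conditional probabilities that the first and second half, respectively, contain a finite value. Both have mean at most $\ell u_0$. Let $p^0(z^-,z^+)$ be the conditional probability that the whole core is infinite. On $\Sigma=\{p^-\le1/4,\ p^+\le1/4\}$ we have $p^0\ge1/2$.

If $\Sigma$ occurs and the core is infinite, declare the slot a *cut* with probability $1/(2p^0)$, using independent randomness. Then
$$\mathbb P(\text{cut}\mid z^-,z^+)=\tfrac12\mathbb 1_\Sigma .$$
The cut indicators, which we call *marks*, are therefore iid with mean in $[1/4,1/2]$. Since $\Sigma$ is a product set, $z^-$ and $z^+$ are independent given a cut. Given all the marks, the following hold.

(i) The windows and free innovations remain independent, and the law of each window is at most 4 times its original law. An observation involves at most one window. So the law of one observation grows by a factor of at most 4, and that of two observations by at most 16.

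(ii) The *stretches* of observations between the cores of successive cuts are independent.

(iii) The observations in any $g$ consecutive slots are all infinite with probability at least $0.9^g$.

To prove (iii), let $E_i$ be the event that slot $i$ contains a finite value. Then $\mathbb P(E_i)\le 21\ell\cdot4u_0\le1/20$, and $E_i$ is independent of $(E_1,\dots,E_{i-2})$. Thus $p_i=\mathbb P(E_i\mid E_1^c,\dots,E_{i-1}^c)$ satisfies $p_i\le1/\{20(1-p_{i-1})\}$. By induction $p_i\le1/10$.

**Step 3: the pairs.** The first and last $q$ slots form the two halves of a block. Group the slots of each half into disjoint adjacent pairs. Call the half *good* if at least $q/100$ of these pairs consist of two cuts. By Hoeffding's inequality this fails with probability at most $e^{-cq}$.

Condition on all halves being good. This changes the joint law of the $k$ minima, and the product of their margins, by at most $2ke^{-cq}$. The marks of different halves remain independent.

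The minimum of $\tilde Y$ over block $i$ is $\min(R_i,B_i',B_i'',B_i,L_i)$. These five variables are the minima over the following parts of the block:

- $R_i$: before the core of the first cut;
- $B'_i$: between the first and last cuts of the first half;
- $B''_i$: between the last cut of the first half and the first cut of the second;
- $B_i$: between the first and last cuts of the second half;
- $L_i$: after the core of the last cut.

Let $\zeta_i'$ and $\zeta_i$ be the marks of the first and second halves. Put
$$\mathbf V_i=(\zeta_i',\min(R_i,B_i')),\qquad \mathbf U_i=(\zeta_i,\min(B_i,L_i)).$$
By (ii), the pairs $(\mathbf U_i,\mathbf V_{i+1})$ are iid. Given all these pairs, the $B_i''$ are independent, with laws determined by $(\zeta_i',\zeta_i)$. So the block minima form a chain of pairs.

It remains to compute its parameters. Fix the marks $\zeta_i,\zeta'_{i+1}$, and write $B,L,R,B'$ for $B_i,L_i,R_{i+1},B'_{i+1}$. The variables $B$, $(L,R)$ and $B'$ are independent. The laws of $B$ and $L$ depend only on $\zeta_i$. Those of $R$ and $B'$ depend only on $\zeta_{i+1}'$, because the last $\ell$ innovations of a block are free.

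**Step 4: the hazard rate of $B$.** Take two adjacent cuts, the first in the slot starting at $w+1$. The stretch between them is $(w+3\ell,w+8\ell]$.

For $s\in(w+5\ell,w+6\ell]$, all observations within distance $\ell$ of $s$ involve free innovations only, so (S.1) applies to them. The other observations of the stretch are independent of $\tilde Y_s$. They are all infinite except with probability at most $20\ell u_0\le\vartheta/4$.

Summing over $s$, the minimum of the stretch has density at least $\ell\vartheta/4$ on $D$. There are at least $q/100$ such stretches. Writing $\bar B(u)=\mathbb P(B>u)$, the density of $B$ therefore satisfies
$$f_B\ge\lambda\bar B\quad\text{on }D,\qquad\lambda=cm.\tag{S.2}$$
The same holds for $B'$. Consequently
$$\int_D\bar B\le1/\lambda,\qquad\mathbb P(B=\infty)\le e^{-\lambda|D|}\le e^{-cm/\ell}.$$

The block minima of $\tilde Y$ and $Y$ agree unless the former is infinite or a shift of $\Omega_r$ fails in the block. The total cost of our modifications is thus $O(ke^{-cm/\ell}+1/(km))=O(1/m)$.

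**Step 5: the boundary.** Let $G$ count the slots from the last cut of block $i$ to the end of that block. Let $G'$ count those from the start of block $i+1$ to its first cut. These variables are independent, and each exceeds $g$ with probability at most $2(3/4)^g$.

By (i), $L$ and $R$ have densities on $(0,u_0)$ bounded by $a=84\ell G$ and $a'=84\ell G'$. Exactly $j$ pairs of times at lag $j$ straddle the boundary. So the signed measure $P_{L,R}-P_L\otimes P_R$ has on $(0,u_0)^2$ a density $\psi$ with
$$|\psi|\le Kaa'+16e,\qquad e=\sum_{j\le\ell}je_j .$$
Condition 3.1(b) and Minkowski's inequality give $\iint_{D^2}e^2\le C\log(km)$.

**Step 6: smoothing.** Let $U=\min(B,L)$ and $V=\min(R,B')$. The law of $\min(B,x)$ minus the law of $B$ is
$$\Xi_x=\bar B(x)\,\delta_x-\mathbb 1_{(x,\infty]}P_B ,$$
where $\delta_x$ is the point mass at $x$. It satisfies $\|\Xi_x\|\le2$ and $\Xi_\infty=0$. Define $\Xi'_y$ likewise from $B'$. Since $P_{L,R}-P_L\otimes P_R$ has zero margins,
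$$P_{U,V}-P_U\otimes P_V=\iint_{(0,u_0)^2}\psi(x,y)\ \Xi_x\otimes\Xi_y'\ dx\,dy .$$

The part of the integral outside $D^2$ has norm at most $8(a+a')\delta$. Averaging over the marks gives $\eta\le C\ell\delta$, so $k\eta\le C/m$.

For the part over $D^2$ we use the hazard isometry (see Efron and Johnstone, 1990). Let $\phi$ be square integrable and supported on $D$, and put $\Phi(u)=\int_0^u\phi$. The measure $\int\phi(x)\Xi_x\,dx$ has $P_B$-density
$$T\phi=\phi\bar B/f_B-\Phi .$$
Because $\mathbb E\,\Phi(B)^2=2\int\phi\Phi\bar B$, the cross term in $\|T\phi\|^2$ cancels. With (S.2),
$$\|T\phi\|^2_{L^2(P_B)}=\int_D\frac{\phi^2\bar B^2}{f_B}\le\frac1\lambda\int_D\phi^2\bar B .$$

Apply this bound in both variables. The part over $D^2$ then has a $P_B\otimes P_{B'}$-density whose squared norm is at most
$$\frac1{\lambda^{2}}\iint_{D^2}\psi(x,y)^2\bar B(x)\bar B'(y)\,dx\,dy\le C\Big\{\frac{\log(km)}{m^2}+\frac{(aa')^2}{m^4}\Big\}.$$

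By (iii), $P_U\otimes P_V\ge0.9^{G+G'}P_B\otimes P_{B'}$. Changing the reference measure to $P_U\otimes P_V$ therefore multiplies this bound by at most $0.9^{-G-G'}$. Since $3/4<0.9$, the mean of $G^20.9^{-G}$ is bounded. Averaging over the marks yields
$$\epsilon^2\le C\{\log(km)/m^2+\ell^4/m^4\}\le C\log(km)/m^2 .\qquad∎$$

### S.3 Proofs of the upper bounds

*Proof of Theorem 3.4 and of the "if" parts of Theorem 3.3.* Combine Proposition S.2 with Lemma S.1. The second claim of the lemma gives (3.1), which is trivial for bounded $m$ after enlarging $C$.

If $k\log m=O(m^2)$, then $k\epsilon^2=O(k\log m/m^2)$. The first claim of the lemma gives contiguity when this is bounded, and $\Delta\to0$ when it tends to zero. ∎

*Proof of Theorem 3.5(a).* Work with the block minima of $(E_t)$, and let $m$ be large. Let $V_i$ be the smallest contribution to block $i$ from storms born up to its midpoint, and $U_i$ that from storms born later. The minimum of block $i$ is $\min(V_i,U_i)$, and the pairs $(U_i,V_{i+1})$ are iid. Their survival function is $\exp\{-\lambda u-\lambda'v+J(u,v)\}$, where $\lambda,\lambda'\asymp m$ and
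$$J(u,v)=\sum_{j=1}^\ell\mathbb E\min(uW_j^-,vW_j^+),\qquad W_j^-=\max_{i<j}W_i,\quad W_j^+=\max_{i\ge j}W_i .$$

The function $J$ is the distribution function of the intensity of the points $(x/W_j^-,x/W_j^+)$. Given $x,W_0,\dots,W_{j-1}$, the variable $\log W_j^+$ has a bounded density. This intensity therefore has a density $J_{uv}$, and
$$J_{uv}\le C/v,\qquad\int J_{uv}\,du\le\ell,\qquad0\le J_u,J_v\le\ell,\qquad0\le J\le\ell\min(u,v).$$

The density of a pair relative to the product of its margins is
$$e^{J}\{(1-J_u/\lambda)(1-J_v/\lambda')+J_{uv}/(\lambda\lambda')\}.$$
Put the last term, restricted to $v\le\delta=1/(km)$, into $\Upsilon$. This gives $\eta\le\ell\delta$. What remains, minus one, satisfies
$$|h|\le Ce^J\{J+m^{-1}+m^{-2}J_{uv}\mathbb 1(v>\delta)\}.$$

Since $2J\le\ell(u+v)$ and $\int J_{uv}^2\,du\le C/v$,
$$\epsilon^2\le\frac C{m^2}\Big(1+\int_\delta^\infty\frac{e^{-v}}v\,dv\Big)\le\frac{C\log(km)}{m^2}.$$
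Lemma S.1 now gives (3.1) for all $k$, the case $\epsilon>1/2$ being trivial. It also gives the "if" parts of Theorem 3.3. The other parts of that theorem need only finite range and Condition 3.2. ∎

### S.4 Proofs of the lower bounds

**Lemma S.3.** *Let $(\tilde Y_t)$ be stationary and $\ell$-dependent, with $\mathbb P(\tilde Y_0\le u)\le u$, and let $1\le j\le\ell\le m$. Let $\Gamma(u)$ be the covariance of the indicators that two adjacent block minima are at most $u$. Then*
$$\mathbb P(\tilde Y_0\le u,\tilde Y_j\le u)-(2m+\ell^2)u^2\le\Gamma(u)\le\ell u .$$

*Proof.* Let $E,E',E_0,E_0'$ be the events that some $\tilde Y_t\le u$ for $t$ in $(-m,0]$, $(0,m]$, $(-m,-\ell]$ and $(\ell,m]$, respectively. The event $E_0$ is independent of the second block, and $E_0'$ of the first. Hence $\Gamma(u)$ is the covariance of the indicators of $E\setminus E_0$ and $E'\setminus E_0'$.

Each of these two events has probability at most $\ell u$. Their intersection contains $\{\tilde Y_0\le u,\tilde Y_j\le u\}\setminus(E_0\cup E_0')$. By independence, both $\mathbb P(\tilde Y_j\le u,E_0)$ and $\mathbb P(\tilde Y_0\le u,E_0')$ are at most $mu^2$. The two bounds follow. ∎

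*Proof of the remaining parts of Theorem 3.3.* Discarding blocks cannot increase the distance, so assume $k\le m^2$. Choose $r=O(\log m)$ with $\mathbb P(\Omega_r^c)\le m^{-4}$. Let $\tilde Y_t=Y_t$ when the shift of $\Omega_r$ to time $t$ occurs, and $\tilde Y_t=\infty$ otherwise. This changes the sample with probability at most $1/m$. The new series is $\ell$-dependent with $j\le\ell=O(\log m)$.

Let $P$ be the law of two adjacent block minima of $\tilde Y$, and $Q$ the product of its margins. Put
$$u_i=2^{-i}m^{-5/4},\qquad0\le i\le n=\lfloor\tfrac12\log_2m\rfloor .$$
For large $m$, Lemma S.3 gives $\chi u_i/2\le\Gamma(u_i)\le m^2u_i^2$.

Let $S_i$ be the event that the larger of the two minima lies in $(u_{i+1},u_i]$, with $u_{n+1}=0$. Put $d_i=P(S_i)-Q(S_i)$. Then $P(S_i)+Q(S_i)\le3m^2u_i^2$, and
$$\Gamma(u_i)/u_i=\sum_{i'\ge i}2^{i-i'}d_{i'}/u_{i'} .$$
By Young's convolution inequality,
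$$\mathscr H^2(P,Q)\ge\frac1{6m^2}\sum_i\frac{d_i^2}{u_i^2}\ge\frac1{24m^2}\sum_i\frac{\Gamma(u_i)^2}{u_i^2}\ge\frac{c\log m}{m^2}.$$

For any univariate law $H$, comparing margins gives $\mathscr H(Q,H^{\otimes2})\le\sqrt2\,\mathscr H(P,H^{\otimes2})$. By the triangle inequality, $\mathscr H^2(P,H^{\otimes2})\ge c\log m/m^2$ uniformly in $H$.

The pairs of blocks $(1,2),(4,5),\dots$ are independent, and there are at least $k/4$ of them. Hellinger affinities multiply, so for every $k\ge2$,
$$\inf_Hd(\mathcal F^k,H^{\otimes k})\ge1-\exp\{-c\min(k,m^2)\log m/m^2\}-1/m .$$
This proves (c). Passing to subsequences proves the "only if" parts of (a) and (b). ∎

*Proof of Theorem 3.5(b).* Here $\ell\ge j$ is fixed, and the $N_b$ are 1-dependent. Put $t_i=2^{-i}$ and $u_i=t_i/m$ for $i_0\le i\le\log_2k$, and let $n$ be the number of these indices. If the constant $i_0$ is large, Lemma S.3 gives $\Gamma(u_i)\ge\chi u_i/2$. We may assume that $k$ is large, so that $n\ge c\log k$.

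Consider the symmetric statistic
$$T=\sum_iS_i^2,\qquad S_i=\frac1{\sqrt{kt_i}}\sum_{b=1}^k\{\mathbb 1(N_b\le u_i)-\mathbb P(N_b\le u_i)\}.$$
Its mean under $\mathcal F^k$ exceeds its mean under $\mathcal I^k$ by
$$\frac{2(k-1)}k\sum_i\frac{\Gamma(u_i)}{t_i}\ge\frac{\chi n}{2m}.$$

Let $i\le i'$. Under either law, a mixed moment of the centred indicators that involves level $i'$ is at most $2t_{i'}$ in absolute value. By 1-dependence, only $O(k)$ covariances and fourth cumulants are nonzero. Therefore
$$|\mathrm{Cov}(S_i^2,S_{i'}^2)|\le2\,\mathrm{Cov}(S_i,S_{i'})^2+|\mathrm{cum}(S_i,S_i,S_{i'},S_{i'})|\le C\big(2^{i-i'}+2^i/k\big).$$
Summing gives $\mathrm{Var}(T)\le Cn$ under both laws. Chebyshev's inequality yields $\Delta_\uparrow\ge1-Cm^2/n$. ∎

### S.5 Proof of Corollary 3.6

By Theorem 3.4, $\mathcal F^k_\uparrow\triangleleft\mathcal G^k_\uparrow$ is equivalent to $\mathcal I^k_\uparrow\triangleleft\mathcal G^k_\uparrow$. Both iid laws are recovered from their order statistics by a uniform random permutation, and Markov kernels preserve contiguity. This proves (a).

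If $\mathcal F^k\triangleleft\mathcal G^k$, then (a) gives $\mathcal I^k\triangleleft\mathcal G^k$, and Theorem 3.3(c) forces $k\log m=O(m^2)$. The converse follows from Theorem 3.3(a) by transitivity. This proves (b).

Part (c) is (3.1) applied to a function of the order statistics. ∎
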